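# The Exact Radius of Likelihood Ratio Confidence Sequences for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an *additive* $o(1)$, the smallest radius at which the likelihood ratio confidence set of Lee, Yun and Jun (2024) is valid under all adaptive designs. For any regular generalized linear model (GLM) in dimension $d\ge2$, with covariates in a convex body around the origin, this radius is
$$\log\frac J\delta+\frac{d-1}{2}\log n+\frac12\log\big((d-1)\log n\big)-\frac d2\log(2\pi)+o(1).$$
Here $J$ is an explicit integral of D-optimal design values. Validity at all times costs only an arbitrarily small additive constant for large $n$. More generally, we compute the limiting worst-case miscoverage when the constant term is any continuous function of the maximum likelihood estimator. The lower bound uses a design that learns the parameter while keeping a mixture martingale almost constant. We also give a finite-sample confidence sequence with explicit constants and no Lipschitz constant. Its leading term is governed by eigenvalue ratios of the design, and is optimal for every polynomial growth profile of the eigenvalues.

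## 1 Introduction

A learner who chooses covariates in response to past outcomes, as in bandits or preference learning, needs uncertainty sets that stay valid however those choices are made. A *confidence sequence* (CS) provides this: with probability at least $1-\delta$, all of its sets contain the unknown parameter. For GLMs, Lee, Yun and Jun (2024, Theorem 3.1) proved that the parameters whose negative log-likelihood is within
$$\log\frac1\delta+d\log\Big(e\vee\frac{2eSL_n}{d}\Big)\tag{1}$$
of the minimum form a convex CS. Here $S$ bounds the parameter norm, and $L_n$ is the Lipschitz constant of the loss after $n$ observations, typically of order $n$. They asked whether this radius is optimal, in particular in $S$.

Later work replaced the second term of (1) by an information gain, which grows like $\frac d2\log n$ in the worst case (Clerico et al., 2025; Kirschner et al., 2025). The published lower bounds that we know of hold up to constant factors. Even the correct coefficient of $\log n$ would not settle the question, because $\delta$, $S$ and the link function enter only through the constant term. An error of one in the radius changes the worst-case miscoverage by a factor $e$.

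**Contributions.** Our main result gives the exact limit of the worst-case miscoverage probability, both at a fixed time and over all later times (Theorem 3.1). It yields every nonvanishing term of the optimal radius (Corollary 3.2), in closed form for Gaussian and Bernoulli responses. It also gives an integral test for radii that depend on the estimator.

Our second result is a finite-sample CS that adapts to the design (Theorem 4.1). On well-conditioned designs its radius is $O(\log\log n)$. We match its leading term for every polynomial spectrum, and show that its dependence on $S$ is sharp for Bernoulli responses (Proposition 4.3).

## 2 Problem Setting

Given a covariate $x$, the response $r$ has law
$$dp(r\mid x;\theta_\star)=\exp\Big(\frac{rz-m(z)}{g}\Big)\,d\nu(r),\qquad z=\langle x,\theta_\star\rangle,\tag{2}$$
where $m$, $\nu$ and the dispersion $g>0$ are known. Let $\mathcal B(R)$ be the closed Euclidean ball of radius $R$ about $0$, and let $\omega_d=\operatorname{vol}\mathcal B(1)$.

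**Assumption 1.** We have $d\ge2$ and $\theta_\star\in\Theta\subseteq\mathcal B(S)\subset\mathbb R^d$, where $\Theta$ is compact and convex with nonempty interior. Covariates lie in $X\subseteq\mathcal B(1)$.

**Assumption 2.** Formula (2) is a nondegenerate probability law for every $z$ in an open interval $\mathcal Z\supset[-S,S]$.

Thus the Fisher information $I(z)=m''(z)/g$ is smooth and positive on $\mathcal Z$. Call $\epsilon>0$ *admissible* if $[-S-2\epsilon,S+2\epsilon]\subset\mathcal Z$, and fix an admissible $\epsilon_0$.

A *design* is any rule, possibly randomized, that chooses $x_s\in X$ from the first $s-1$ rounds. After $n$ rounds, put
$$\mathcal L_n(\theta)=\sum_{s\le n}\frac{m(\langle x_s,\theta\rangle)-r_s\langle x_s,\theta\rangle}{g},\qquad \hat\theta_n\in\arg\min_\Theta\mathcal L_n,\qquad V_n=\sum_{s\le n}x_sx_s^\top .$$
We study the same convex sets as Lee, Yun and Jun, whose time index is $t=n+1$:
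$$\mathcal C_n=\{\theta\in\Theta:\mathcal L_n(\theta)-\mathcal L_n(\hat\theta_n)\le\beta_n^2\}.$$
We call $\beta_n^2$ the *radius*.

It is convenient to center at the true parameter:
$$K=\Theta-\theta_\star,\qquad f_n(v)=\mathcal L_n(\theta_\star)-\mathcal L_n(\theta_\star+v),\qquad \hat v_n=\hat\theta_n-\theta_\star,\qquad\Lambda_n=f_n(\hat v_n).$$
We set $f_n(v)=-\infty$ if some natural parameter leaves $\mathcal Z$. Then $f_n$ is concave, $f_n(0)=0$, and
$$-\nabla^2f_n(v)=\sum_{s\le n}I(\langle x_s,\theta_\star+v\rangle)\,x_sx_s^\top.$$
Miscoverage means $\Lambda_n>\beta_n^2$. Eigenvalues are listed in decreasing order. Unless stated otherwise, $c,C>0$ denote constants that depend only on the model.

We use three standard facts.

**Lemma 2.1.**

(a) For a fixed probability measure $\pi$ on $\mathbb R^d$, let $M_n^\pi=\int e^{f_n}d\pi$. Then $\mathbb P(\exists n:M_n^\pi\ge b)\le1/b$ for all $b>0$.

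(b) If $E$ is an ellipsoid centered at $0$ and $-\nabla^2f_n\preceq A$ on $w+E$, then $\int_{w+E}e^{f_n}\ge e^{f_n(w)}\int_Ee^{-\|y\|_A^2/2}dy$.

(c) If $v\in K$ and $-\nabla^2f_n\succeq A$ on the segment $[\hat v_n,v]$, then $\Lambda_n-f_n(v)\ge\frac12\|v-\hat v_n\|_A^2$.

*Proof.* Part (a) is the inequality of Ville (1939) for the nonnegative supermartingale $M^\pi$. For (b), expand $f_n$ at $w$ and average over $\pm y$, so that the linear term becomes a factor $\cosh(\cdot)\ge1$. For (c), expand at $\hat v_n$. The linear term is nonpositive by optimality. ∎

## 3 Exactly Optimal Likelihood Ratio-based Confidence Sequence for GLMs

Optimality needs a sufficiently rich covariate domain, so in this section we add one assumption.

**Assumption 3.** $X$ is compact and convex, and contains a ball $\mathcal B(\varrho)$ with $\varrho>0$.

Any domain can be enlarged to such a set, so the coverage statements below apply to every $X$.

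For $\theta\in\Theta$ and a unit vector $u$, define
$$\mathcal A(\theta,u)=\operatorname{conv}\{I(\langle x,\theta\rangle)xx^\top:x\in X,\ x\perp u\},\qquad D(\theta,u)=\max_{A\in\mathcal A(\theta,u)}\det(A+uu^\top).$$
So $D$ is the value of the D-optimal design problem on the section $X\cap u^\perp$. For continuous $h:\Theta\to\mathbb R$, let
$$j(v)=\frac{\sqrt{D(\theta_\star,v/\|v\|)}}{\|v\|},\qquad J_h(\theta_\star)=\int_\Theta e^{-h(\theta)}\,j(\theta-\theta_\star)\,d\theta .$$
Finally, let
$$a_n=\frac{d-1}{2}\log n+\frac12\log\big((d-1)\log n\big)-\frac d2\log(2\pi).$$

> **Theorem 3.1 (Exact Worst-Case Miscoverage).** Let $h:\Theta\to\mathbb R$ be continuous, and let $\mathcal C_n$ have radius $\beta_n^2=a_n+h(\hat\theta_n)$. Under Assumptions 1–3, for every $\theta_\star\in\Theta$,
> $$\lim_{n\to\infty}\ \sup_{\text{designs}}\mathbb P(\theta_\star\notin\mathcal C_n)=\lim_{n\to\infty}\ \sup_{\text{designs}}\mathbb P(\exists k\ge n:\theta_\star\notin\mathcal C_k)=\min\{1,J_h(\theta_\star)\}.$$
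> The upper bound is uniform in $\theta_\star$.

> **Corollary 3.2 (Optimal Radius).** Let $J=\sup_{\theta\in\Theta}J_0(\theta)$ and $\delta\in(0,1)$.
>
> (i) The smallest deterministic radius with coverage $1-\delta$ at time $n$, for all designs and all $\theta_\star$, is $a_n+\log(J/\delta)+o(1)$.
>
> (ii) For every $\varepsilon>0$ there is a CS, valid at all times with probability at least $1-\delta$, whose radius is $a_n+\log(J/\delta)+\varepsilon$ from some deterministic time on.

*Proof.* For $h\equiv\log(J/\delta)\pm\varepsilon$ we have $\sup J_h=\delta e^{\mp\varepsilon}$, which gives (i). For (ii), choose $n_\varepsilon$ so that miscoverage from time $n_\varepsilon$ on has probability at most $\delta e^{-\varepsilon/2}$. Before that time, use (1) or Theorem 4.1 at level $\delta(1-e^{-\varepsilon/2})$. ∎

**Remark 1 (Other Shapes).** The lower bound constrains every procedure. For large $n$, no valid confidence set of any shape can always lie inside the likelihood set of radius $a_n+\log(J/\delta)-\varepsilon$.

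**Table 1.** The constant $J$ for $\Theta=\mathcal B(S)$ and $X=\mathcal B(1)$, with $c_d=d\,\omega_d(d-1)^{-(d+1)/2}$. Proofs are in Appendix B.

| GLM | Optimal constant |
|---|---|
| Gaussian, variance $\sigma^2$ | $J=c_d(S/\sigma)^{d-1}$ |
| Bernoulli | $J=c_d(S/2)^{d-1}$ |
| Poisson, $S\ge2$ | $\log J=\frac{d-1}{2}S+O_d(\log S)$ |

For example, the optimal radius for logistic regression in the plane is
$$\log\frac{S\sqrt{n\log n}}{2\delta}+o(1).$$

For Poisson responses, a deterministic radius must contain a term linear in $S$. Dependence on the estimator removes it: the function $h(\theta)=\frac{d-1}2\|\theta\|+\log(c_dS^{d-1}/\delta)$ satisfies $\sup J_h\le\delta$ (Appendix B).

**Comparisons to Prior Works.** With the bounds on $L_n$ tabulated by Lee, Yun and Jun, (1) grows like $d\log n$. Clerico et al. (2025) and Kirschner et al. (2025) derive radii from sequential prediction and likelihood mixing, extending the log-determinant bound of Abbasi-Yadkori et al. (2011). Those radii reach $\frac d2\log n+O(1)$ when all directions are well sampled.

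For linear regression, Lai and Wei (1982) showed that adaptivity forces logarithmic growth, and Khamaru et al. (2021) proved a lower bound of order $d\log n$. For logistic regression with *fixed* designs, unbounded parameters and $d\ge3$, Chardon et al. (2026) found the worst-case quantile $d\log(en/d)+\log(1/\delta)$ up to universal constants. None of these results identifies the miscoverage probability.

In precision, Corollary 3.2 parallels the redundancy expansions of Clarke and Barron (1994) and Rissanen (1996), with $J$ in the role of the Jeffreys integral.

### 3.1 Proof Sketch of Theorem 3.1 – Freezing the Mixture Martingale

Suppose $\Lambda_n$ is near its worst-case level. Then most covariates must be nearly orthogonal to $u=\hat v_n/\|\hat v_n\|$, since otherwise the data would favor $\theta_\star$ over $\hat\theta_n$. So the Hessian has determinant at most about $n^{d-1}D(\theta_\star,u)$ on $u^\perp$. Its curvature along $u$ is about $2\Lambda_n/\|\hat v_n\|^2$.

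For the prior $\pi\propto e^{-h}j$, Laplace's method then gives
$$M_n^\pi\ge(1-o(1))\,e^{\Lambda_n-a_n-h(\hat\theta_n)}/J_h(\theta_\star),$$
and Ville's inequality yields the upper bound.

The lower bound needs one design that makes all these steps tight. It first moves $M^\pi$ to the target level in tiny steps. It then plays D-optimal covariates orthogonal to the posterior mean. Orthogonality cancels the first-order change of $M^\pi$, so the mixture stays almost constant while the posterior concentrates. Appendix A has the full proof.

**Relations to Earlier Techniques.** Computing error probabilities by changing measure to a mixture is classical in sequential analysis (Lai and Siegmund, 1977). Chen et al. (2026) cancel a cross term by orthogonality to rule out scale-invariant self-normalized bounds. Localizing a measure while holding a linear statistic fixed appears in Eldan et al. (2022). What we add is the prior $j$, a D-optimal form of the frozen design for general GLMs, and matching bounds on the curvature along $u$.

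## 4 A Finite-Sample Confidence Sequence that Adapts to the Design

For admissible $\epsilon$, let
$$A_n(\epsilon)=\sum_{s\le n}\Big(\max_{|z-\langle x_s,\hat\theta_n\rangle|\le2\epsilon}I(z)\Big)x_sx_s^\top .$$
Unlike $L_n$, this matrix involves only one-dimensional maximizations near the fitted values. For $\epsilon\le\rho\le2S$, put
$$\Phi_n=\log\frac1\delta+\frac12\sum_{i=1}^{d-1}\log\Big(1+\frac{\epsilon^2\lambda_i(A_n(\epsilon))}{d}\Big)+(d-1)\log\Big(1+\frac\rho\epsilon\Big)+2\log\Big(2+d\log\frac{4S}\rho\Big)+\frac d2+3 .$$

> **Theorem 4.1 (Design-Adaptive CS).** Under Assumptions 1–2, the following holds with probability at least $1-\delta$. For all $n$, all admissible $\epsilon$, and all $\rho\in[\epsilon,2S]$ with $\|\hat\theta_n-\theta_\star\|\le\rho$,
> $$\Lambda_n\le\Phi_n+\log(4+4\Phi_n+2\rho/\epsilon).$$

Taking $\rho=2S$ gives an observable radius. One may then replace $\rho$ by any bound on the distance from $\hat\theta_n$ to the points of the resulting set, and iterate at no cost in $\delta$.

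### 4.1 Proof of Theorem 4.1 – Mixture with an Inverse-Norm Prior

We center the prior at the true parameter, as do Chowdhury et al. (2023), and mix over scales, following Robbins and Siegmund (1970). For $k\ge0$, let $R_k=4Se^{-k/d}$ and
$$\pi_k(v)=\frac{d-1}{d\,\omega_dR_k^{d-1}\|v\|}\mathbf 1\{\|v\|\le R_k\},\qquad \pi=\sum_{k\ge0}\frac{\pi_k}{(k+1)(k+2)}.$$
These are probability densities. Work on the event that $M_n^\pi<1/\delta$ for all $n$. Fix $n,\epsilon,\rho$ and drop the index $n$. We may assume $\hat v\ne0$.

Let $A=A_n(\epsilon)$ and $E=\{y:\|y\|^2/\epsilon^2+\|y\|_A^2/d\le1\}$. The semi-axes of $E$ are $q_i=\epsilon(1+\epsilon^2\lambda_i(A)/d)^{-1/2}$, and the longest is $q_d\le\epsilon$. Put
$$t=\frac1{\max\{\Lambda,\rho/\epsilon\}},\qquad N=1+\Big\lfloor\frac{t\|\hat v\|}{2q_d}\Big\rfloor,\qquad w_l=\hat v-2lq_d\frac{\hat v}{\|\hat v\|}\quad(0\le l<N).$$

Each $w_l$ lies on the segment $[(1-t)\hat v,\hat v]$, so concavity gives $f(w_l)\ge\Lambda-1$. The translates $w_l+E$ have disjoint interiors. They lie within $2\epsilon$ of $\hat v$, where $-\nabla^2f\preceq A$. By Lemma 2.1(b), the integral of $e^f$ over each translate is at least $e^{\Lambda-1-d/2}\omega_d\prod_iq_i$.

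Every point of these translates has norm at most
$$\|\hat v\|+q_d\le\min\{\rho+\epsilon,\ Nq_d(1+2/t)\}.$$
Choose $k=\lfloor d\log(4S/(\rho+\epsilon))\rfloor$, so that $\rho+\epsilon\le R_k\le e^{1/d}(\rho+\epsilon)$. When we sum over the $N$ translates, the factor $Nq_d$ cancels:
$$\frac1\delta>\frac{1}{(k+2)^2}\cdot\frac{d-1}{d}\cdot\frac{e^{\Lambda-1-d/2}}{1+2/t}\prod_{i<d}\frac{q_i}{R_k}.$$
Hence $\Lambda\le\Phi+\log(1+2\max\{\Lambda,\rho/\epsilon\})$.

If the maximum is $\rho/\epsilon$, we are done. Otherwise, $\log(1+2\Lambda)\le\Lambda/2+3/4$ gives $1+2\Lambda\le4+4\Phi$, and the claim follows. ∎

### 4.2 Instantiations and Discussions of Theorem 4.1

**Gaussian and Bernoulli.** If $I\le\bar I$ on $\mathcal Z=\mathbb R$, take $\epsilon=\rho=2S$. Jensen's inequality gives
$$\Phi_n\le\log\frac1\delta+\frac{d-1}2\log\Big(1+\frac{4S^2\bar In}{d(d-1)}\Big)+4d.\tag{3}$$

**Poisson.** For $S\ge1$, take $\epsilon=1/2$ and $\rho=2S$. The radius is $O(\log\frac1\delta+d\log(2S)+d\log(1+\hat N_n))$, where $\hat N_n=\sum_se^{\langle x_s,\hat\theta_n\rangle}$ is the fitted total count. By comparison, (1) with its tabulated bound on $L_n$ contains the term $dS$.

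**Well-Explored Designs.** Shrinking $\rho$ replaces eigenvalues by their ratios. Define
$$G_n=\frac12\sum_{i<d}\log\frac{1+\lambda_i(V_n)}{1+\lambda_d(V_n)}.$$

**Corollary 4.2.** The radius $\log\frac1\delta+G_n+C\log\log(3n/\delta)$ defines a CS.

*Proof.* Throughout, take $\epsilon=\min\{\rho,\epsilon_0\}$, so that $\rho/\epsilon\le C$ and $A_n(\epsilon)\preceq CV_n$. The choice $\rho=2S$ gives $\Lambda_n\le C\log(3n/\delta)$.

Lemma 2.1(c) at $v=0$ gives $\lambda_d(V_n)\|\hat v_n\|^2\le C\Lambda_n$. So we may also take
$$\rho^2=\min\Big\{4S^2,\frac{4S^2+C\Lambda_n}{1+\lambda_d(V_n)}\Big\}\ge\frac{4S^2}{1+n}.$$
Then $\Phi_n\le\log\frac1\delta+G_n+C\log(2+\Lambda_n)+C\log\log(3n)$. Insert the first bound on $\Lambda_n$ and apply Theorem 4.1 again. ∎

For sub-$\psi$ processes, Whitehouse et al. (2023) obtain self-normalized bounds in terms of $d\log(\lambda_1/\lambda_d)+\log\log\lambda_1$, which are incomparable with log-determinant bounds. The term $G_n$ is at most both $\frac{d-1}2\log(\lambda_1/\lambda_d)$ and $\frac12\log\det(\mathrm{Id}+V_n)$. The next result, proved in Appendix C, shows that it is sharp.

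**Proposition 4.3.** Let $\Theta=\mathcal B(S)$, $X=\mathcal B(1)$ and $\theta_\star=0$.

(i) For any GLM satisfying Assumption 2 and any $1\ge\alpha_1\ge\dots\ge\alpha_d\ge0$, there are designs, one for each $n$, such that with probability tending to one,
$$\max_i|\log\lambda_i(V_n)-\alpha_i\log n|\le C\log\log n\quad\text{and}\quad\Lambda_n\ge G_n-C\log\log n .$$

(ii) For Bernoulli responses, let $k=\lfloor n/(d-1)\rfloor\ge1$ and $\ell=\log\big(1+\frac{S^2k}{64(d-1)}\big)$. Some design has $\Lambda_n\ge\frac{d-1}2\ell e^{-2\ell/k}$ with probability at least $1/2$.

Once $k\ge\ell^2$, part (ii) matches (3) up to an additive $O(d+\log\frac1\delta)$, uniformly in $d$, $S$ and $n$. In particular, for $\delta<1/2$ the term $(d-1)\log S$ is needed already at sample sizes of order $d\log^2S$.

## 5 Conclusion

We found the exact asymptotic miscoverage of likelihood ratio confidence sets under adaptive designs, and with it the optimal radius through its constant term. We also gave a finite-sample radius whose leading term is sharp for every polynomial spectrum.

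Theorem 3.1 holds for a fixed model, and we have not quantified its rate of convergence. For an explicit guarantee at a given sample size one should use Theorem 4.1. Its additive constants are not tuned, so at moderate $n$ it may help to take the minimum with a log-determinant radius, using level $\delta/2$ for each.

## A Proof of Theorem 3.1 – Exact Worst-Case Miscoverage

It suffices to bound the second probability from above and the first from below. Two supporting lemmas are proved in Section A.3.

Constants may now depend on $h$. Extend $h$ to $\mathbb R^d$ by composing it with the projection onto $\Theta$, and write
$$\phi(v)=e^{-h(\theta_\star+v)}j(v),\qquad\text{so that}\qquad J_h(\theta_\star)=\int_K\phi .$$

### A.1 Upper Bound

Fix $0<\gamma\le\min\{1/2,\epsilon_0/S\}$. Constants $C_\gamma$ and thresholds for "large $n$" may depend on $\gamma$, while $c$ and $C$ do not. None of them depends on $\theta_\star$ or on the design.

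**The Good Event.** Apply Theorem 4.1 with $\epsilon=\min\{\rho,\epsilon_0\}$. With probability at least $1-\delta$, for all $n$ and all positive $\rho\in[\|\hat v_n\|,2S]$,
$$\max_Kf_n\le\frac{d-1}2\log(1+\rho^2N)+C_\delta\log\log(3+N+1/\rho),\tag{4}$$
where $N$ is the number of rounds included in $f_n$. The same proof applies if we keep only the rounds whose covariate lies in a fixed set, because the exponential of that partial sum is still a supermartingale.

Take a finite $\gamma$-net $\mathcal N$ of $\mathcal B(2S)$. For $w\in\mathcal N$, call round $s$ *far* if $|\langle x_s,w\rangle|>2\gamma$ and *near* otherwise. This splits $f_n=f_n^{\rm near}+f_n^{\rm far}$.

Let $\mathcal E$ be the event that (4) holds for $f_n$ and for all $2|\mathcal N|$ partial sums, each at level $\gamma/(2|\mathcal N|+1)$. Then $\mathbb P(\mathcal E)\ge1-\gamma$.

From now on, suppose that $\mathcal E$ holds and that $\Lambda_n>a_n+h(\hat\theta_n)$ at some large $n$. Write $\hat v=\hat v_n$. Applying (4) with $\rho=2S$ and with $\rho=n^{-1/4}$ gives
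$$\frac{d-1}2\log n\le\Lambda_n\le\frac{d-1}2\log n+C_\gamma\log\log n,\qquad\|\hat v\|>n^{-1/4}.\tag{5}$$

**Counting the Far Rounds.** Choose $w\in\mathcal N$ within $\gamma$ of $\hat v$, and let $F$ be the number of far rounds. Far rounds have $|\langle x_s,\hat v\rangle|>\gamma$, and near rounds have $|\langle x_s,\hat v\rangle|\le3\gamma$. Strong concavity on $[0,\hat v]$, followed by (4), gives
$$f_n^{\rm far}(\hat v)\le2f_n^{\rm far}(\hat v/2)-c\gamma^2F\le C_\gamma\log(3+F)-c\gamma^2F.$$
Also, $f_n^{\rm near}(\hat v)\le\frac{d-1}2\log n+C_\gamma\log\log n$ by (4). Adding the two bounds and comparing with (5) shows that $F\le C_\gamma\log\log n$.

**Bounding the Determinant.** Let $H=-\nabla^2f_n(\hat v)$ and $u=\hat v/\|\hat v\|$. Along $[0,\hat v]$, the Fisher information of a near round varies by a factor of at most $e^{C\gamma}$. Lemma 2.1(c) at $v=0$ therefore gives $\|\hat v\|_H^2\le2e^{C\gamma}\Lambda_n+CF$. So for large $n$,
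$$\|\hat v\|_H^2\le e^{C\gamma}(d-1)\log n.\tag{6}$$

By (5) and (6), $\sum_s\langle x_s,u\rangle^2\le C\sqrt n\log n$. Lemma A.1(i) and the Cauchy–Schwarz inequality then place $H/n$ within $o(1)$ of $\mathcal A(\hat\theta_n,u)$. This set equals $\mathcal A(\theta_\star,u)$, because $\hat\theta_n-\theta_\star$ is parallel to $u$.

Put $H'=H+\lambda\,\mathrm{Id}$ with $\lambda=\sqrt{\log n}/\|\hat v\|^2=o(n)$. Fischer's inequality for the decomposition $\mathbb Ru\oplus u^\perp$ yields
$$\det H'\le(u^\top H'u)\det(H'|_{u^\perp})\le e^{C\gamma}\frac{(d-1)\log n}{\|\hat v\|^2}\,n^{d-1}D(\theta_\star,u)=e^{C\gamma}(2\pi)^de^{2a_n}j(\hat v)^2.\tag{7}$$

**Wrapping Up.** Let $K_\gamma=K+\mathcal B(2S\gamma)$ and $Z_\gamma=\int_{K_\gamma}\phi$. Let $\pi$ have density $\phi/Z_\gamma$ on $K_\gamma$. This prior does not depend on $n$ or on the data.

The ball $\hat v+\mathcal B(\gamma\|\hat v\|)$ lies in $K_\gamma$. On this ball, $-\nabla^2f_n\preceq e^{C\gamma}H'$ and $\phi\ge e^{-\varpi(\gamma)}\phi(\hat v)$. Here $\varpi(\gamma)\to0$ as $\gamma\to0$, by uniform continuity of $h$ and $\log D$.

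By Markov's inequality, a centered Gaussian with precision $e^{C\gamma}H'\succeq\lambda\,\mathrm{Id}$ gives mass at least $1-d/(\gamma^2\sqrt{\log n})$ to $\mathcal B(\gamma\|\hat v\|)$. Lemma 2.1(b) and (7) now give
$$M_n^\pi\ge Z_\gamma^{-1}e^{-\varpi(\gamma)-C\gamma}\,e^{\Lambda_n-a_n-h(\hat\theta_n)}\ge Z_\gamma^{-1}e^{-\varpi(\gamma)-C\gamma}.$$

On $\mathcal E$, this holds at every large time of miscoverage. By Lemma 2.1(a), for large $n$,
$$\mathbb P(\exists k\ge n:\theta_\star\notin\mathcal C_k)\le\gamma+Z_\gamma e^{\varpi(\gamma)+C\gamma}.$$
Finally, $\phi(v)\le C/\|v\|$, which is locally integrable, and $\operatorname{vol}(K_\gamma\setminus K)$ tends to zero and does not depend on $\theta_\star$. Hence $Z_\gamma\to J_h(\theta_\star)$ uniformly as $\gamma\to0$. ∎

### A.2 Lower Bound

Fix $\theta_\star$ and $\gamma>0$. Define a probability density on $K$ by
$$\pi(v)=Z^{-1}\phi(v)\min\{1,\|v\|/\gamma\}.$$
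It is bounded above and below by positive constants, and continuous away from $0$. Moreover, $Z\uparrow J_h(\theta_\star)$ as $\gamma\downarrow0$. Fix $b>\max\{1,1/Z\}$. Constants may now depend on $\theta_\star$, $\gamma$ and $b$.

Let $\mathbb Q$ be the law under which $v\sim\pi$ is drawn first and the responses follow the parameter $\theta_\star+v$. On the data of the first $s$ rounds, including the design's randomization,
$$d\mathbb Q/d\mathbb P=M_s:=M_s^\pi.$$
The posterior of $v$ is $\pi_s\propto e^{f_s}\pi$. Until the last step, limits and the symbols $o_{\mathbb Q},O_{\mathbb Q}$ refer to $\mathbb Q$-probability as $n\to\infty$.

**The Design.** Let $A(u)=A(\theta_\star,u)$ be the maximizer in Lemma A.1. By Carathéodory's theorem and measurable selection, there are finitely supported laws $\xi_u$ on $X\cap u^\perp$, Borel in $u$, with
$$\int I(\langle x,\theta_\star\rangle)xx^\top d\xi_u(x)=A(u).$$
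For a large horizon $n$, set $\eta=n^{-1/2}$, $n_0=\lfloor n^{3/4}\rfloor$ and $n_1=\lfloor n/\log^2n\rfloor$.

- *Phase I ($s\le n_0$).* Play $\sqrt\eta\,e_1$ until $M$ is first at least $b$. Play $0$ for the rest of the phase.
- *Phase II ($n_0<s\le n$).* Let $u_s$ be the direction of the mean of $\pi_{s-1}$, or $e_1$ if that mean is zero. Draw $\tilde x_s\sim\xi_{u_s}$ and compute $\tilde\sigma_s^2=\int\langle\tilde x_s,y\rangle^2d\pi_{s-1}(y)$. Play $x_s=\min\{1,\sqrt\eta/\tilde\sigma_s\}\,\tilde x_s$.

Write $z_s=\langle x_s,v\rangle$. In Phase II, let $\mathcal G_s$ be generated by the past data and $\tilde x_s$. Under $\mathbb Q$ and given $\mathcal G_s$, the variable $z_s$ has mean zero and variance $\sigma_s^2=\min\{\eta,\tilde\sigma_s^2\}$.

**Step 1: Phase I Reaches Level $b$.** Consider the experiment that plays $\sqrt\eta\,e_1$ for all $n_0$ rounds. Given the parameter, the average response has standard deviation $O(n^{-3/8})$. Moving from $\theta_\star$ to $\theta_\star+v$ shifts its mean by at least $cn^{-1/4}|v_1|$.

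Let $T$ be the event that this average is more than $n^{-5/16}$ away from its $\mathbb P$-mean. Then $\mathbb P(T)\to0$ and $\mathbb Q(T)\to1$, so
$$\mathbb Q(M_{n_0}<b)\le\mathbb Q(T^c)+b\,\mathbb P(T)\to0.$$
Our design agrees with this experiment until level $b$ is reached. So it reaches $b$ in Phase I with probability tending to one.

In Phase I, $|\log(M_s/M_{s-1})|\le C\sqrt\eta(1+|r_s|)$. By Assumption 2, the responses have a uniformly bounded conditional exponential moment, so $\mathbb E_{\mathbb Q}\max_{s\le n}|r_s|\le C\log n$. The expected overshoot of $\log M$ therefore tends to zero, and
$$M_{n_0}\to b,\qquad\mathbb E_{\mathbb Q}\log M_{n_0}\le C.\tag{8}$$

**Step 2: Phase II Freezes the Mixture.** Fix $s>n_0$ and put $z^\star=\langle x_s,\theta_\star\rangle$. Let $R(z)$ be the likelihood ratio of $r_s$ between the natural parameters $z^\star+z$ and $z^\star$. Then
$$\Delta_s:=\frac{M_s}{M_{s-1}}-1=\int\big(R(\langle x_s,y\rangle)-1\big)\,d\pi_{s-1}(y).$$
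The linear Taylor term of $R$ integrates to zero. Hence
$$|\Delta_s|\le\sigma_s^2\sup_{|z^\star+z|\le S}|R''(z)|\le C\sigma_s^2(1+r_s^2)\sum_\pm e^{r_s(\pm S-z^\star)/g}.$$

Choose $p\in(1,2]$ with $2S(p-1)\le\epsilon_0$. The natural parameters $z^\star+p(\pm S-z^\star)$ then stay in a compact subset of $\mathcal Z$, so $\mathbb E_{\mathbb P}[|\Delta_s|^p\mid\mathcal G_s]\le C\sigma_s^{2p}$. We also have $\mathbb E_{\mathbb P}[\Delta_s\mid\mathcal G_s]=0$, and $(1+\Delta)\log(1+\Delta)-\Delta\le C|\Delta|^p$ for $\Delta>-1$. Thus
$$\mathbb E_{\mathbb Q}\Big[\log\frac{M_s}{M_{s-1}}\Bigm|\mathcal G_s\Big]\le C\eta^{p-1}\sigma_s^2.\tag{9}$$

Let $W=\sum_{s\le n}\mathbb E_{\mathbb Q}z_s^2$. Given $v$, $x_s$ and the past, the $s$-th increment of $f_n(v)$ has mean equal to a Kullback–Leibler divergence, which is at least $cz_s^2$. So $cW\le\mathbb E_{\mathbb Q}\Lambda_n$.

To bound $\Lambda_n$ we use the shrinking argument of Lee, Yun and Jun. The Lipschitz constant of $f_n$ on $K$ satisfies $L_n\le C\sum_s(1+|r_s|)$. Integrating over $(1-t)\hat v_n+tK$ with $t=1/(1+L_n)$ gives
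$$\Lambda_n\le\log M_n+d\log(1+L_n)+C.$$
Taking expectations and using (8) and (9), we get $cW\le C\log n+C\eta^{p-1}W$. For large $n$, therefore,
$$W\le C\log n.\tag{10}$$

For $k\in\{n_1,n\}$, let $Y=\log(M_k/M_{n_0})$. Then $\mathbb E_{\mathbb Q}e^{-Y}=1$, and (9) and (10) give $\mathbb E_{\mathbb Q}[Y+e^{-Y}-1]\to0$. The integrand is nonnegative, and bounded away from zero outside any neighborhood of $Y=0$. So $Y\to0$, and
$$M_{n_1}\to b,\qquad M_n\to b.\tag{11}$$

**Step 3: The Design Becomes D-Optimal.** Put $u=v/\|v\|$ and $H_k=-\nabla^2f_k(0)$. We claim that, for $k\in\{n_1,n\}$,
$$\max_{s\le n}|z_s|\to0,\qquad\|v\|_{H_n}^2=O_{\mathbb Q}(\log n),\qquad\Lambda_k-f_k(v)=O_{\mathbb Q}(1),\qquad\frac{H_k}k\to A(u).\tag{12}$$

In Phase I, $|z_s|\le2S\sqrt\eta$. In Phase II, Lemma A.2 gives $\sum_s\mathbb E_{\mathbb Q}z_s^4\le C\eta W\to0$. This proves the first claim. The second follows from (10), and the third from Lemma A.2.

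For the fourth, note that both $\mathbf 1\{x_s\ne\tilde x_s\}$ and $\tilde\sigma_s^2$ are at most $C\sigma_s^2/\eta$. By (10), their sums over Phase II have expectation at most $C\sqrt n\log n=o(n_1)$. Given $v$ and the past, $\tilde x_s$ has law $\xi_{u_s}$, so Lemma A.1(ii) gives
$$\mathbb E_{\mathbb Q}\tilde\sigma_s^2=\mathbb E_{\mathbb Q}\langle\tilde x_s,v\rangle^2\ge c\,\mathbb E_{\mathbb Q}\big[\|v\|^2(1-\langle u_s,u\rangle^2)\big].$$

The law of $v$ does not depend on $n$ and has no atom at $0$. It follows that $k^{-1}\sum_{n_0<s\le k}(1-\langle u_s,u\rangle^2)\to0$. Since $A$ is even and uniformly continuous, $k^{-1}\sum_{n_0<s\le k}A(u_s)\to A(u)$.

The matrices $I(\langle\tilde x_s,\theta_\star\rangle)\tilde x_s\tilde x_s^\top-A(u_s)$ are bounded martingale differences, so their average tends to zero. Phase I and the rounds with $x_s\ne\tilde x_s$ contribute $o_{\mathbb Q}(k)$ to $H_k$. This proves (12).

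**Step 4: Curvature along $u$.** On $K$ we have $-\nabla^2f_k\succeq cH_k$, so Lemma 2.1(c) gives
$$f_k(y)\le\Lambda_k-c\|y-\hat v_k\|_{H_k}^2\qquad(y\in K).\tag{13}$$
By (12), with probability tending to one, $H_{n_1}$ has $d-1$ eigenvalues of size at least $cn_1$. Exponentiating (13) and integrating over the bounded set $K$ then yields $M_{n_1}\le Ce^{\Lambda_{n_1}}n_1^{-(d-1)/2}$. With (11) and (12),
$$f_{n_1}(v)\ge\frac{d-1}2\log n_1-O_{\mathbb Q}(1).$$

On the other hand, Taylor's theorem gives
$$f_{n_1}(v)=\sum_{s\le n_1}\frac{z_s\big(r_s-m'(\langle x_s,\theta_\star+v\rangle)\big)}g+\frac12\Big(1+O\big(\max_s|z_s|\big)\Big)\|v\|_{H_{n_1}}^2 .$$
The sum is a $\mathbb Q$-martingale in the filtration enlarged by $v$, with variance at most $CW=O(\log n)$. Therefore
$$\|v\|_{H_{n_1}}^2\ge(1-o_{\mathbb Q}(1))(d-1)\log n.\tag{14}$$

We must check that this curvature survives the passage to a Schur complement. With probability tending to one, $H_n|_{u^\perp}\succeq cn\,\mathrm{Id}$ and
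$$\det H_n=\det(H_n|_{u^\perp})\cdot\frac{\min_{w\perp u}\|v-w\|_{H_n}^2}{\|v\|^2}.$$
The minimizer $w$ is the $H_n$-orthogonal projection of $v$ onto $u^\perp$, so $\|w\|_{H_n}\le\|v\|_{H_n}$. By (12), $\|w\|^2=O_{\mathbb Q}(n^{-1}\log n)$. Hence $\|w\|_{H_{n_1}}^2\le Cn_1\|w\|^2\to0$. Since $H_n\succeq H_{n_1}$,
$$\|v-w\|_{H_n}\ge\|v\|_{H_{n_1}}-o_{\mathbb Q}(1).$$
Combining this with (12) and (14), we obtain the counterpart of (7):
$$\det H_n\ge(1-o_{\mathbb Q}(1))\,(2\pi)^de^{2a_n}j(v)^2.\tag{15}$$
As $\lambda_1(H_n)\le Cn$ and $j\ge c$ on $K$, we also get $\lambda_d(H_n)\ge c\log n$ with probability tending to one.

**Step 5: Laplace's Method.** By (12) and (13), $\|v-\hat v_n\|_{H_n}=O_{\mathbb Q}(1)$, so $\hat v_n-v\to0$. Let
$$U=\{y\in K:\|y-\hat v_n\|\le(\log n)^{-1/4}\}.$$
Uniformly over $y\in U$,
$$\max_s|\langle x_s,y\rangle|\le\max_s|z_s|+\|y-v\|\to0.$$
So on the convex set $U$ we have $-\nabla^2f_n\succeq(1-o_{\mathbb Q}(1))H_n$ and $\pi\le(1+o_{\mathbb Q}(1))\pi(v)$.

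By (13), the integral of $e^{f_n-\Lambda_n}\pi$ over $K\setminus U$ is at most $Ce^{-c\sqrt{\log n}}(\det H_n)^{-1/2}$, with probability tending to one. On $U$ we apply Lemma 2.1(c). Using $c\le\pi\le\phi/Z$, the continuity of $h$ and (15),
$$M_n\le(1+o_{\mathbb Q}(1))\frac{\pi(v)\,e^{\Lambda_n}(2\pi)^{d/2}}{\sqrt{\det H_n}}\le(1+o_{\mathbb Q}(1))\frac{e^{\Lambda_n-a_n-h(\hat\theta_n)}}Z .$$

**Wrapping Up.** Since $M_n\to b>1/Z$, the last display shows that $\mathbb Q(\theta_\star\notin\mathcal C_n)\to1$. Changing measure back,
$$\mathbb P(\theta_\star\notin\mathcal C_n)=\mathbb E_{\mathbb Q}\big[M_n^{-1}\mathbf 1\{\theta_\star\notin\mathcal C_n\}\big]\ge\frac1b-o(1).$$
Let $b\downarrow\max\{1,1/Z\}$, and then let $\gamma\downarrow0$. ∎

### A.3 Supporting Lemmas

**Lemma A.1.** Let $\theta\in\Theta$ and let $u$ be a unit vector.

(i) For $x\in X$, the matrix $I(\langle x,\theta\rangle)xx^\top$ is within $C|\langle x,u\rangle|$ of $\mathcal A(\theta,u)$.

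(ii) The maximum defining $D(\theta,u)$ is attained at a unique matrix $A(\theta,u)$. Both $A$ and $D$ are continuous in $(\theta,u)$ and even in $u$. Moreover, $D\ge c$ and $A(\theta,u)\succeq c(\mathrm{Id}-uu^\top)$.

*Proof.* Let $t=|\langle x,u\rangle|$. The point $x'=\frac{\varrho}{\varrho+t}(x-\langle x,u\rangle u)$ is a convex combination of $x$ and one of $\pm\varrho u$. So $x'\in X\cap u^\perp$ and $\|x'-x\|\le Ct$. The map $(x,\theta)\mapsto I(\langle x,\theta\rangle)xx^\top$ is Lipschitz, which proves (i).

The same construction shows that the compact convex set $\mathcal A(\theta,u)$ is continuous in $(\theta,u)$ for the Hausdorff distance. The section $X\cap u^\perp$ contains a $(d-1)$-dimensional ball, so $D>0$. Strict concavity of $\log\det$ gives uniqueness, and Berge's maximum theorem gives continuity. Evenness is immediate. By compactness, $D\ge c$. All eigenvalues of $A$ are at most $C$, so those on $u^\perp$ are bounded below. ∎

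**Lemma A.2.** In the setting of Section A.2, for every $k$ and every linear functional $z$,
$$\int z^4d\pi_k\le C\Big(\int z^2d\pi_k\Big)^2,\qquad\int e^{(\Lambda_k-f_k)/2}d\pi_k\le C.$$

*Proof.* The density $\pi_k$ is within constant factors of the log-concave probability density proportional to $e^{f_k}\mathbf 1_K$. So it suffices to treat the latter.

The first bound holds for every log-concave probability measure, with an absolute constant, by the lemma of Borell (1974). The second follows from concavity:
$$\int_Ke^{(f_k(y)+\Lambda_k)/2}dy\le\int_Ke^{f_k((y+\hat v_k)/2)}dy\le2^d\int_Ke^{f_k}.\qquad∎$$

## B Missing Proofs from Table 1 – Computing $J$

Suppose $I(\langle x,\theta\rangle)\le\bar I$ for all $x\in X=\mathcal B(1)$. The AM–GM inequality gives
$$D(\theta,u)\le\big(\bar I/(d-1)\big)^{d-1},$$
with equality if $I(\langle x,\theta\rangle)=\bar I$ throughout $X$. By symmetric rearrangement,
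$$\int_{\mathcal B(S)}\frac{d\theta}{\|\theta-\theta_\star\|}\le\frac{d\,\omega_dS^{d-1}}{d-1},$$
with equality at $\theta_\star=0$.

**Gaussian and Bernoulli.** Take $\bar I=\sigma^{-2}$ and $\bar I=1/4$, respectively. Both bounds are attained at $\theta_\star=0$.

**Poisson.** Taking $\bar I=e^S$ gives $J\le c_dS^{d-1}e^{(d-1)S/2}$.

For the lower bound, let $\theta_\star=Se_1$ and $\theta=(S-t)e_1+w$, where $w\perp e_1$, $\frac12\le\|w\|\le1$ and $\frac1S\le t\le\frac2S$. These points lie in $\mathcal B(S)$, are within distance $2$ of $\theta_\star$, and fill a volume $\Omega_d(1/S)$.

For each of them, the direction $u$ of $\theta-\theta_\star$ satisfies $|\langle\theta_\star,u\rangle|\le4$. So $X\cap u^\perp$ contains a $(d-1)$-dimensional ball of radius $1/S$ on which $\langle x,\theta_\star\rangle\ge S-6$. The uniform design on that ball gives $D=\Omega_d((e^S/S^2)^{d-1})$, which proves the claim.

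Finally, if $u$ is parallel to $\theta-\theta_\star$, then $D(\theta_\star,u)=D(\theta,u)\le(e^{\|\theta\|}/(d-1))^{d-1}$. Together with the rearrangement bound, this gives $\sup J_h\le\delta$ for the function $h$ stated after Table 1. ∎

## C Proof of Proposition 4.3 – Sharpness of Theorem 4.1

The design is a stochastic approximation scheme in the spirit of Lai and Robbins (1979) and Lai and Wei (1982).

**The Construction.** Since $\theta_\star=0$, the variables $\zeta_s=(r_s-m'(0))/g$ are i.i.d. with mean zero and variance $I(0)$, whatever the design. Fix $0<a\le S/\sqrt2$ with $[-2a,2a]\subset\mathcal Z$, and fix $P_0>0$. Let $\bar I=\max_{|z|\le2a}I(z)$.

Run one block of rounds for each $i<d$. Within a block, restart the index $s$, fix deterministic numbers $0<c_s\le2^{-1/2}$, and set $w_0=0$ and
$$x_s=c_s\Big(e_i-\frac{w_{s-1}}ae_d\Big),\qquad P_s=P_{s-1}+\bar Ic_s^2,\qquad w_s=w_{s-1}+\frac{c_s\zeta_s}{P_s}.$$

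The increment of $w_s$ has variance at most $1/P_{s-1}-1/P_s$. By Doob's inequality, with probability at least $1-(d-1)/(P_0a^2)$, the vector of current values of the $d-1$ blocks never has norm above $a$. If it does, play $0$ from then on. All covariates then lie in $\mathcal B(1)$. Rounds not otherwise assigned also use $0$.

On the good event, let $w^{(i)}$ be the final value of block $i$, and put $v=ae_d+\sum_{i<d}w^{(i)}e_i\in\Theta$. In block $i$, the number $z_s=\langle x_s,v\rangle=c_s(w^{(i)}-w_{s-1})$ lies in $[-2a,2a]$. Round $s$ therefore contributes to $f_n(v)$ at least
$$z_s\zeta_s-\frac{\bar I}2z_s^2=\frac{c_s^2\zeta_s^2}{2P_s}+\frac{P_{s-1}}2(w^{(i)}-w_{s-1})^2-\frac{P_s}2(w^{(i)}-w_s)^2 .$$
The last two terms telescope to a nonnegative number. So each block contributes at least
$$\sum_s\frac{c_s^2\zeta_s^2}{2P_s}.\tag{16}$$

**Proof of (i).** Take $a=n^{-\alpha_d/2}/\log n$, $P_0=a^{-2}\log n$ and $c_s^2=1/2$. Let $k_i=\lceil n^{\alpha_i}/(2d)\rceil$. Give block $i$ length $k_i$, and add $k_d$ rounds with covariate $e_d$. The good event has probability tending to one, and the added rounds contribute $o_{\mathbb P}(1)$ to $f_n(v)$.

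Since $\bar I/I(0)=1+O(1/\log n)$, the sum (16) has mean at least $\frac12(\alpha_i-\alpha_d)\log n-C\log\log n$. Its variance is $O(1/P_0)$. So with probability tending to one,
$$\Lambda_n\ge\frac12\sum_{i<d}(\alpha_i-\alpha_d)\log n-C\log\log n .$$

It remains to find the spectrum. Use the basis $e_i'=e_i-w^{(i)}e_d/a$ for $i<d$, and $e_d'=e_d$. This change of basis and its inverse have norm at most $2$. In block $i$,
$$x_s=(e_i'+t_se_d')/\sqrt2,\qquad t_s=(w^{(i)}-w_{s-1})/a.$$
For the unstopped recursion, $\mathbb E\,t_s^2\le1/(a^2P_{s-1})$. By Markov's inequality, the sum of $t_s^2$ over all blocks is at most $k_d\log^4n$ with probability tending to one.

In the new basis, the Gram matrix has quadratic form
$$\frac12\sum_{i<d}\ \sum_{s\in\text{block }i}(y_i+t_sy_d)^2+k_dy_d^2 .$$
We have $(y_i+t_sy_d)^2\le2y_i^2+2t_s^2y_d^2$ and $y_i^2\le2(y_i+t_sy_d)^2+2t_s^2y_d^2$. So this form is within a factor $C\log^4n$ of $\sum_ik_iy_i^2$. The min–max principle gives $\log\lambda_i(V_n)=\alpha_i\log n+O(\log\log n)$, and (i) follows.

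**Proof of (ii).** Here $\zeta_s^2=\bar I=1/4$. Take $a=S/\sqrt2$ and $P_0=4(d-1)/S^2$, so that the good event has probability at least $1/2$. Give each block length $k$, and set
$$c_s^2=\min\{1/2,\,4\eta P_{s-1}\},\qquad1+\eta=e^{2\ell/k}.$$

If at least half of the rounds have $c_s^2=1/2$, then $P_k\ge P_0+k/16=P_0e^\ell$. Otherwise $P_k\ge P_0(1+\eta)^{k/2}=P_0e^\ell$. Since $P_s/P_{s-1}\le1+\eta$, the sum (16) equals
$$\frac12\sum_s\Big(1-\frac{P_{s-1}}{P_s}\Big)\ge\frac{\log(P_k/P_0)}{2(1+\eta)}\ge\frac\ell2e^{-2\ell/k}.$$
Summing over the $d-1$ blocks completes the proof. ∎
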